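# A second-moment proof of feasibility for state augmented multi-agent assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the almost sure feasibility theorem of Agorio et al. (2024) for multi-agent assignment with gossiped multipliers. Instead of showing that the multipliers are tight, we let their second moment grow linearly and examine them at perfect squares. The argument needs no martingale theory and holds under weaker conditions on the thresholds and the step size. The original proof invokes a continuity property of the policies that is not among its hypotheses. We state this property explicitly and show by a counterexample that the theorem is false without it. The property becomes unnecessary if the agents act on the older of the two multipliers that they already store.

**Keywords:** Constrained reinforcement learning, multi-agent assignment, almost sure feasibility.

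## 1. Introduction

Constrained reinforcement learning often involves requirements that no fixed weighting of the rewards can enforce. State augmentation meets them by feeding the Lagrange multipliers to the policy and updating them during execution (Calvo-Fullana et al., 2023). Agorio et al. (2024) extend this method to a team of agents that must cover several zones while communicating over a network. Their Theorem 4 asserts that the resulting trajectories are almost surely feasible.

Their proof compares the sampled constraint slacks with the gradient of the dual function and derives a supermartingale inequality outside a ball. It then sketches a passage through tightness to feasibility, referring to Calvo-Fullana et al. (2023) for the method. Later work treats stochastic graphs with a contractive update (Agorio et al., 2025) and separable dynamics with dual consensus (Amaya-Corredor et al., 2026). Both assume Lipschitz dependence on the multipliers and obtain feasibility up to an error.

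In this paper we observe that tightness is more than the theorem needs. Accumulated rewards never decrease, so it is enough that the multipliers grow sublinearly along the perfect squares. This follows from one second-moment estimate, and the whole proof consists of that estimate and two short lemmas.

The tools are classical. The multipliers behave as queues under max-weight scheduling (Tassiulas and Ephremides, 1992), and our drift inequality is a form of the approachability condition of Blackwell (1956). The closest general result is Neely (2010, Theorem 3), which derives sublinear queue growth from bounded quadratic drift. We do not invoke it, since here a few lines suffice, using the squares of Rajchman (1932) and the monotone interpolation of Etemadi (1981). The comparison with agents stationed at the largest multipliers, the expansion of the squared norm, and the telescoping of the update all appear in Agorio et al. (2024).

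The published statement needs two corrections. First, its conclusion is printed as an equality, whereas feasibility is an inequality: an agent that stays in a zone exceeds any threshold below one. Second, the proof of its Lemma 5 claims that a small disagreement among the multipliers causes only a small loss. This does not follow from the stated assumptions, and Section 6 shows that the theorem fails without it. We prove the theorem for the unchanged algorithm under that continuity property, and without the property after a one-index change to the algorithm.

## 2. Problem formulation

A team of $N$ agents controls a Markov decision process with joint state $S_t=(S_{t1},\dots,S_{tN})$. The dynamics may be coupled, but policies have product form, so each agent chooses its action from its own state. Given zones $\mathcal S_1,\dots,\mathcal S_M$, the rewards and their long-run values are

$$
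r_m(S_t)=\max_{n}\mathbb 1[S_{tn}\in\mathcal S_m],\qquad V(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t=0}^{T-1}r(S_t).
$$

For thresholds $c\in[0,1]^M$, a trajectory is *feasible* if

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r_m(S_t)\ge c_m,\qquad m=1,\dots,M. \tag{1}
$$

We write $\|\cdot\|$ for the Euclidean norm and $c_{\max}=\max_m c_m$. The slack in the specifications is measured by

$$
\delta=\min\left\{1-c_{\max},\ \frac{N-\sum_m c_m}{\sqrt M}\right\}. \tag{2}
$$

## 3. Offline training of state augmented policies

For each $\lambda\in\mathbb R_+^M$, training supplies a product policy $\pi_\theta(\lambda)$ that aims to maximize $\lambda^\top(r-c)$ over a rollout of $T_0$ steps. During execution the agents may hold different multipliers. We therefore define

$$
W(s;\lambda_1,\dots,\lambda_N)=\mathbb E\left[\frac1{T_0}\sum_{t=0}^{T_0-1}r(S_t)\,\middle|\,S_0=s\right],
$$

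where agent $n$ follows its component of $\pi_\theta(\lambda_n)$. We abbreviate $W(s;\lambda)=W(s;\lambda,\dots,\lambda)$.

The three assumptions of Agorio et al. (2024) are stated next, in the form in which their Lemmas 5 and 6 apply them. In particular, the first holds from any starting state, and the second stations the agents simultaneously. The constants $\epsilon=\epsilon_{T_0}$ and $\beta$ are nonnegative.

**Assumption 1 (Estimation consistency).** For all $s$ and $\lambda$, $\ \|W(s;\lambda)-V(\pi_\theta(\lambda))\|\le\epsilon$.

**Assumption 2 (No repelling forces).** For every set $I$ of at most $N$ zones, some policy has $V_m(\pi)=1$ for all $m\in I$.

**Assumption 3 (Representation capacity).** For all $\lambda$, $\ \lambda^\top V(\pi_\theta(\lambda))\ge\sup_\pi\lambda^\top V(\pi)-\beta\|\lambda\|$.

## 4. Distributed online execution

Fix a step size $\eta>0$ and an initial vector $\lambda^0\in\mathbb R_+^M$ known to all agents. An observer of the global rewards would compute

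$$
\lambda^{k+1}=[\lambda^k-\eta g^k]_+,\qquad g^k=\frac1{T_0}\sum_{\tau=kT_0}^{(k+1)T_0-1}\big(r(S_\tau)-c\big)\in[-1,1]^M. \tag{3}
$$

The agents approximate (3) over a connected graph of diameter $d(\mathcal G)$. As in Agorio et al. (2024, Proposition 3), we take $T_0\ge d(\mathcal G)$. Agent $n$, whose set of neighbors is $\mathcal N_n$, estimates $r_m(S_\tau)$ by

$$
\hat R_{m,\tau,n,\tau}=\mathbb 1[S_{\tau n}\in\mathcal S_m],\qquad \hat R_{m,\tau,n,t}=\max_{i\in\mathcal N_n\cup\{n\}}\hat R_{m,\tau,i,t-1}\quad(t>\tau).
$$

Let $\hat g^k_{n,t}$ be $g^k$ computed from the estimates that agent $n$ holds at time $t$. At $t=(k+1)T_0$, the agent updates a *settled* copy $\bar\lambda_n$ and a *provisional* copy $\lambda_n$ of the multipliers:

$$
\bar\lambda_n^{k}=[\bar\lambda_n^{k-1}-\eta\hat g^{k-1}_{n,t}]_+\quad(k\ge1),\qquad \lambda_n^{k+1}=[\bar\lambda_n^{k}-\eta\hat g^{k}_{n,t}]_+\quad(k\ge0). \tag{4}
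$$

All multipliers with index $0$ or $-1$ equal $\lambda^0$. In Algorithm 1 of Agorio et al. (2024), agent $n$ acts on $\lambda_n^k$ during rollout $k$. (Their pseudocode repeats a factor $\eta$ in the second update. We follow the version analyzed in their appendix.)

The next lemma, proved in the Appendix, compares both copies with (3).

**Lemma 1.** For all $n$ and $k$, we have $\bar\lambda_n^k=\lambda^k$ and $\|\lambda_n^k-\lambda^k\|_\infty\le\rho$, where $\rho=\eta\, d(\mathcal G)/T_0$.

Assumptions 1 and 3 concern agents that share a multiplier. The following continuity property controls the loss when they do not.

**Assumption 4 (Tolerance to mismatch).** There are $\gamma,C\ge0$ such that, for all $s$ and all multipliers with $\max_n\|\lambda_n-\lambda\|_\infty\le\rho$,

$$
\lambda^\top\big(W(s;\lambda)-W(s;\lambda_1,\dots,\lambda_N)\big)\le\gamma\|\lambda\|+C.
$$

The original proof charges the mismatch with $\gamma=M\rho$ and $C=0$. Agorio et al. (2025, Assumption 2) postulate instead a Lipschitz constant $L$ for the rollout value, which corresponds to $\gamma=L\rho$ and $C=0$.

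**Theorem 2.** Let Assumptions 1–3 hold, and suppose that one of the following is true.

- **(a)** In rollout $k$ each agent acts on $\lambda_n^k$, Assumption 4 holds, and $\beta+\epsilon+\gamma\le\delta$.
- **(b)** In rollout $k$ each agent acts on $\bar\lambda_n^{k-1}$, and $\beta+\epsilon\le\delta$.

Then (1) holds with probability one.

Part (a) contains the corrected Theorem 4 of Agorio et al. (2024). That theorem requires $c_{\max}<1$, $\sum_m c_m\le N-1$, and

$$
\beta+M\rho+\epsilon+\eta/2<\delta_c:=(1-c_{\max})/\sqrt M. \tag{5}
$$

Under these conditions both entries of the minimum in (2) are at least $\delta_c$, so (a) applies with $\gamma=M\rho$. The term $\eta/2$ is not needed, and the total demand may exceed $N-1$. For instance, the floorplan experiment in that paper has $N=2$ and $c=(0.5,0.4,0.3)$. It violates $\sum_m c_m\le N-1$ but has $\delta>0.46$.

## 5. Convergence analysis

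We first bound the weighted slack of a team that shares one multiplier.

**Lemma 3.** If Assumptions 1–3 hold and $\delta\ge0$, then for all $s$ and $\lambda\in\mathbb R_+^M$,

$$
\lambda^\top\big(W(s;\lambda)-c\big)\ge(\delta-\beta-\epsilon)\|\lambda\|.
$$

**Proof.** We may assume $\lambda\ne0$. By (2), the vector $y=c+\delta\lambda/\|\lambda\|$ lies in $[0,1]^M$ and its entries sum to at most $N$. Let $I$ index the $\min\{N,M\}$ largest entries of $\lambda$. Let $a$ be the largest remaining entry, or $a=0$ if none remains. Then

$$
\lambda^\top c+\delta\|\lambda\|=\sum_m(\lambda_m-a)y_m+a\sum_m y_m\le\sum_{m\in I}(\lambda_m-a)+aN=\sum_{m\in I}\lambda_m .
$$

By Assumption 2, the last sum is at most $\sup_\pi\lambda^\top V(\pi)$. By Assumptions 3 and 1, this supremum is at most $\lambda^\top W(s;\lambda)+(\beta+\epsilon)\|\lambda\|$. ∎

**Proof of Theorem 2.** Each $\lambda^k$ is a bounded random variable, so all expectations below are finite. In case (a), the conditional mean of $g^k$ given the history up to $S_{kT_0}$ is $W(S_{kT_0};\lambda_1^k,\dots,\lambda_N^k)-c$. Lemmas 1 and 3 and Assumption 4 give

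$$
\mathbb E\big[(\lambda^k)^\top g^k\big]\ge(\delta-\beta-\epsilon-\gamma)\,\mathbb E\|\lambda^k\|-C\ge-C .
$$

In case (b) all agents act on $\lambda^{k-1}$ by Lemma 1, so Lemma 3 gives $\mathbb E[(\lambda^{k-1})^\top g^k]\ge0$. Since $\|\lambda^k-\lambda^{k-1}\|_\infty\le\eta$, we again have $\mathbb E[(\lambda^k)^\top g^k]\ge-C$, now with $C=\eta M$.

By (3), $\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2-2\eta(\lambda^k)^\top g^k+\eta^2M$. Taking expectations and summing yields

$$
\mathbb E\|\lambda^k\|^2\le\|\lambda^0\|^2+(2\eta C+\eta^2M)\,k .
$$

The series $\sum_{j\ge1}\|\lambda^{j^2}\|^2/j^4$ therefore has finite expectation. Hence it converges almost surely, and $\lambda^{j^2}/j^2\to0$ almost surely.

Finally, (3) gives $\eta g_m^k\ge\lambda_m^k-\lambda_m^{k+1}$. Sum this over $k<j^2$ and use that rewards and multipliers are nonnegative. For $j^2T_0\le T<(j+1)^2T_0$ we obtain

$$
\frac1T\sum_{t=0}^{T-1}r_m(S_t)\ \ge\ \frac1{(j+1)^2T_0}\sum_{t=0}^{j^2T_0-1}r_m(S_t)\ \ge\ \frac{j^2}{(j+1)^2}\left(c_m-\frac{\lambda_m^{j^2}}{\eta j^2}\right).
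$$

The right side tends to $c_m$ almost surely. ∎

**Remark.** In case (a), Assumptions 1, 3 and 4 enter only through their sum,

$$
\lambda^\top W(s;\lambda_1,\dots,\lambda_N)\ge\sup_\pi\lambda^\top V(\pi)-(\beta+\epsilon+\gamma)\|\lambda\|-C.
$$

The proof is thus unchanged if the three errors are charged in another order. This includes the order of Agorio et al. (2024), who account for mismatch first, then truncation, then parameterization.

## 6. A monitoring counterexample

We now show that Assumption 4 cannot be deleted from part (a). The example uses the policy considered in Lemma 6 of Agorio et al. (2024), which stations the agents at the largest multipliers.

Take $N=6$ agents and $M=8$ zones $\mathcal S_m=\{m\}$, each with threshold $c_m=5/8$. States and actions lie in $\{1,\dots,8\}$, and each agent moves directly to the zone it selects, so $S_{(t+1)n}=A_{tn}$. The communication graph is the path

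$$
2-6-5-1-4-3 .
$$

Agent $n$ selects the zone with the $n$-th largest entry of its multiplier, with ties resolved in favor of the smaller index.

With a common multiplier, this policy maximizes both the long-run and the rollout objectives from every state. Assumptions 1–3 hold with $\epsilon=\sqrt8/T_0$ and any $\beta\ge0$. Moreover, $\sum_m c_m=5=N-1$ and $d(\mathcal G)=5$. For all $\beta\le0.01$, $\eta\le0.1$ and $T_0\ge100$, the left side of (5) is below $0.129$, while $\delta_c>0.132$. Every hypothesis of the published theorem is therefore satisfied.

**Proposition 4.** For any such $\eta$ and $T_0$, start from $S_{0n}=n$ and

$$
\lambda^0=\frac\eta2(4,3,3,3,3,2,2,2)+\frac{\eta}{T_0}\,r(S_0).
$$

If the agents act on their provisional copies, then exactly four zones are occupied at every time $t>T_0$.

The thresholds sum to five, so (1) fails. The proof, given in the Appendix, shows that agents 4, 5 and 6 rank nearly tied zones differently and choose the same zone in every rollout after the first. Reducing $\eta$ or increasing $T_0$ does not prevent this. By Theorem 2(b), the same policy is feasible when the agents use their settled copies.

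## 7. Conclusion

Almost sure feasibility of state augmented assignment follows from a linear bound on the second moment of the multipliers and the monotonicity of accumulated rewards. When agents act on provisional multipliers, the guarantee requires a hypothesis on how their policies respond to disagreement. Acting on the settled multipliers removes that requirement with no additional communication or memory.

## Appendix

**Proof of Lemma 1.** By induction on $t$, $\hat R_{m,\tau,n,t}$ is the maximum of $\mathbb 1[S_{\tau i}\in\mathcal S_m]$ over the agents $i$ within $t-\tau$ hops of $n$. It therefore equals $r_m(S_\tau)$ once $t-\tau\ge d(\mathcal G)$. At $t=(k+1)T_0$ all estimates from rollout $k-1$ are exact, so (4) gives $\bar\lambda_n^k=\lambda^k$ by induction on $k$. For each zone, at most $d(\mathcal G)$ estimates from rollout $k$ are wrong, each by one. Since $[\cdot]_+$ is 1-Lipschitz in each coordinate, $\|\lambda_n^{k+1}-\lambda^{k+1}\|_\infty\le\rho$. ∎

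**Proof of Proposition 4.** Put $u=\eta/T_0$ and define *levels* by

$$
\nu^0=\frac\eta2(4,3,3,3,3,2,2,2),\qquad \nu^{k+1}=\nu^k+\eta\big(c-r(S_{(k+1)T_0})\big).
$$

A zone selected in rollout $k$ falls by $3\eta/8$, and any other zone rises by $5\eta/8$. The rewards in that rollout sum to $r(S_{kT_0})+(T_0-1)\,r(S_{(k+1)T_0})$. Hence, as long as the levels are positive, no projection is active and $\lambda^k=\nu^k+u\,r(S_{kT_0})$.

Let $k\ge1$. If zone $m$ is vacant at time $kT_0$, every provisional copy has $m$-th entry $\nu_m^k$. If its nearest occupant is $h$ hops from agent $n$, that agent has missed the last $\max\{h-1,0\}$ rewards, and its entry is $\nu_m^k+u\max\{1,h\}$. The values of $\max\{1,h\}$ that we need are as follows.

| | occupant 1 | occupant 2 | occupant 3 | occupant 4 | occupant 5 |
|---|---|---|---|---|---|
| agent 4 | 1 | 4 | 1 | 1 | 2 |
| agent 5 | 1 | 2 | 3 | 2 | 1 |
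| agent 6 | 2 | 1 | 4 | 3 | 1 |

Since $5u<\eta/2$, these corrections cannot reverse the order of two zones whose levels differ by at least $\eta/2$.

In rollout $0$ nobody moves, so $\nu^1=\frac\eta8(13,9,9,9,9,5,13,13)$. There are three *top* zones, four *middle* zones and one *bottom* zone, at levels spaced by $\eta/2$. In any such configuration, agents 1, 2, 3 select top zones. Agents 4, 5, 6 select the middle zone that they rank first, second and third, respectively.

In rollout $1$, everyone orders the top zones as $1,7,8$, so agents 1, 2, 3 occupy one each. The middle zones are ordered $2,5,3,4$ by agent 4, $\ 3,2,4,5$ by agent 5, and $3,4,2,5$ by agent 6. All three select zone 2.

Now suppose that in some rollout with this configuration, agents 1, 2, 3 occupy the three top zones and agents 4, 5, 6 share one middle zone. The configuration then recurs, with all three levels raised by $\eta/8$:

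- The three vacant middle zones become the top zones.
- The zones of agents 1, 2, 3 and the vacant bottom zone become the middle zones.
- The shared zone becomes the bottom zone.

The new top zones are vacant, so all agents order them alike, and agents 1, 2, 3 again occupy one each. Among the new middle zones, the vacant one ranks last. Naming the others by their occupants, agent 4 ranks 2 first, agent 5 has the order $3,2,1$, and agent 6 has the order $3,1,2$. All three select the zone that agent 2 is leaving.

By induction, the levels remain positive and exactly four zones are selected in every rollout $k\ge1$. ∎
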